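# How Much Can State Folding Accelerate Adam? Tight Rates for FOAM on Noise-Dominated Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FOAM keeps Adam's moments only for the means of blocks of $2^l$ entries and adds back the current residual. It has been reported to converge faster than Adam, yet its published rate matches Adam's at every fold level $l$. We determine how far that rate can be improved for smooth convex objectives under dominant noise. We assume i.i.d. noise entries, fixed decay rates with $\beta_1^2<\beta_2$, a per-entry signal-to-noise ratio at most $\rho$, and a horizon between $\rho^{-2}$ and $\rho^{-4}$, up to dimension-free factors. Let $\delta$ bound the relative size of the part of the initial error that is not constant on blocks.

Under Gaussian noise, FOAM's worst-case error is $\Theta(\delta+l^{-1/2})$ times that of the best entrywise optimizer, and no step-size schedule or averaging improves this order. Rescaling the residual by one scalar gives $\Theta(\delta+2^{-l/2})$, which is optimal among all algorithms. Under random-sign noise, with large $l$ and small $\epsilon$, the comparison reverses. For $\beta_1>2/3$, FOAM's error is $\Theta(2^l\delta+2^{l/2})$ times the rate that Adam attains. For $\beta_1<2/3$, FOAM moves uphill on a linear function.

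## 1. Introduction

Adam (Kingma & Ba, 2015) stores two numbers per parameter, a large share of the memory needed to train a language model. Many recent optimizers compress these states. Their analyses usually aim to show that compression does no harm.

FOAM (Wen et al., 2025) suggests a stronger question. It averages the gradient over blocks of $2^l$ entries, tracks the moments of those averages, and inserts the current residual into both the numerator and the denominator of the update. Its authors report faster convergence than Adam and discuss module-wise learning rates as a possible cause. Their theorem states an Adam-like rate whose order is independent of $l$. This leaves open whether folding itself can accelerate training, and by how much.

We answer this question for convex problems in which noise dominates the gradient. There, FOAM behaves like SGD with two gains, one on the block means and one on the residuals. We compute both gains and prove matching upper and lower bounds. Under Assumptions 4.1–4.3, our contributions are:

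- **A tight speedup.** Under Gaussian noise, if the initial error is nearly constant on blocks, FOAM needs a factor $\Theta(l)$ fewer steps in the worst case than the best entrywise optimizer, even one with unlimited memory. A single objective shows that no choice of schedule, averaging or $\epsilon$ gives a better order.
- **An optimal residual weight.** Multiplying the residual by a suitable constant raises the largest speedup from $\Theta(l)$ to $\Theta(2^l)$ at no cost in memory. No algorithm does better.
- **A tight slowdown.** With random signs in place of Gaussians, large $l$ and small $\epsilon$, FOAM with $\beta_1>2/3$ needs up to $\Theta(4^l)$ times the number of steps that suffices for Adam. Below the threshold $2/3$, its residual gain is negative.

## 2. Related Works

**Table 1.** Worst-case error in units of $\sigma D/\sqrt T$, under Assumptions 4.1–4.3 and for small $\epsilon$. The last row requires large $l$.

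| Noise | Method | Error |
|---|---|---|
| Gaussian | Adam, and the best entrywise optimizer | $\Theta(1)$ |
| Gaussian | FOAM with the best schedule | $\Theta(\delta+l^{-1/2})$ |
| Gaussian | Rescaled FOAM, and the best algorithm | $\Theta(\delta+2^{-l/2})$ |
| Random signs | Adam | $O(1)$ |
| Random signs | FOAM with the best schedule, $\beta_1>2/3$ | $\Theta(2^l\delta+2^{l/2})$ |

The closest work is Wen et al. (2025), whose theorem concerns nonconvex objectives. We do not use that theorem. Its proof sets the mean of a normalized noise term to zero, although the normalizer depends on the same noise. This dependence contributes to our threshold $2/3$.

A second line of work studies how normalization interacts with noise. Reddi et al. (2018) showed that Adam can fail, and Dereich et al. (2025) tied its convergence on certain quadratics to the symmetry of the noise. Malladi et al. (2022) approximated Adam by a diffusion under dominant noise. Xiao et al. (2024) and Kim et al. (2026) analyzed signSGD on least squares. The gain $\sqrt{2/\pi}$ of a sign step under Gaussian noise is known, as is its sensitivity to the noise density at zero. To our knowledge, the logarithmic gain on block means, the threshold $2/3$ and the resulting tight rates for FOAM are new.

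Our tools are classical. We remove temporal correlations with a Poisson-equation corrector (Benveniste et al., 1990). The bounds for entrywise and general algorithms use the testing method of Agarwal et al. (2012). The optimal rate in Table 1 is in the spirit of Levy & Duchi (2019), who show when preconditioned SGD is minimax optimal. Preconditioning with block averages is the basis of aggregation multigrid (Vaněk et al., 1996).

## 3. Motivation and Algorithm

### 3.1 Adam and FOAM

View the weights as a vector $W\in\mathbb R^d$, split into blocks of size $b=2^l$. Let $P$ replace each entry by the mean of its block, and let $P^\perp=I-P$.

Fix an entry $i$. Given the stochastic gradient $G_t$, write $a_t=(PG_t)_i$ and $r_t=(P^\perp G_t)_i$. Starting from $m_0=v_0=0$, the update is

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)a_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)a_t^2,
$$

$$
U_{t,i}=\frac{m_t+\kappa r_t}{\sqrt{v_t+\kappa^2r_t^2}+\epsilon},\qquad W_{t+1}=W_t-\eta_tU_t, \tag{1}
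$$

with $0/0=0$. The choice $\kappa=1$ is FOAM. The choice $l=0$ is Adam without bias correction. We call the method with $\kappa<1$ *rescaled FOAM*.

### 3.2 Two gains

The following picture is informal, and Lemmas A.2–A.4 make it precise. Under unit Gaussian noise, $r_t$ has order one while $\sqrt{v_t}$ has order $b^{-1/2}$. Most entries of FOAM's update are therefore close to $\operatorname{sign}(r_t)$.

The momentum, however, is multiplied by $(v_t+r_t^2)^{-1/2}$. The mean of this factor has order $\log b$, because of the entries with small residuals. For a small gradient $g$, the expected update is approximately

$$
Sg=\lambda_\perp P^\perp g+\lambda_\parallel Pg,\qquad \frac{\lambda_\parallel}{\lambda_\perp}=\frac{\ln 2}{2}\,l+O(1).
$$

FOAM thus moves faster along block means without increasing the order of its noise.

## 4. Theoretical Results

Throughout, $c,C>0$ depend only on $\beta_1,\beta_2$. The constants $K$ and $K_0$ may also depend on $l$. None depends on $d$ or $T$.

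**Assumption 4.1 (Noise and decay rates).** We have $G_t=\nabla f(W_t)+s\xi_t$. All entries of all $\xi_t$ are i.i.d., and are either standard Gaussians or uniform signs. The total variance is $\sigma^2=ds^2$. The decay rates satisfy $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$.

**Assumption 4.2 (Objective).** Fix $\rho\in(0,1]$, $D>0$ and $\delta\in[0,1]$. The class $\mathcal F$ consists of the convex functions whose gradient is $(\rho\sigma/D)$-Lipschitz, with $\|\nabla f\|_\infty\le\rho s$, that have a minimizer $W^*$ satisfying

$$
\|W_1-W^*\|\le D,\qquad \|P^\perp(W_1-W^*)\|\le\delta D .
$$

**Assumption 4.3 (Horizon).** For a sufficiently large $K_0$, we have $K_0\rho^{-2}\le T\le\rho^{-4}/K_0$.

The initial gap is at most $\rho\sigma D$, so the rate $\sigma D/\sqrt T$ first becomes informative at $T\approx\rho^{-2}$. Our lower bounds do not use the upper limit on $T$.

We say that a method *attains the rate* $R$ if one constant step size gives, for every $f\in\mathcal F$,

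$$
\frac1T\sum_{t=1}^T\mathbb E f(W_t)-f^*\le CR\,\frac{\sigma D}{\sqrt T}.
$$

A *linear output* is a point $\hat W=W_1-\sum_{t\le T}\alpha_tU_t$ with deterministic real coefficients. Under a deterministic schedule, this includes every iterate and every fixed weighted average or extrapolation of iterates.

**Theorem 4.4 (Tight rate of FOAM).** Let Assumptions 4.1–4.3 hold, with Gaussian noise and $l\ge1$.

(a) FOAM with $0\le\epsilon\le2^{-l/2}s$ attains the rate $\delta+l^{-1/2}$.

(b) There is one $f\in\mathcal F$ on which, for every $\epsilon\ge0$ and every schedule, every linear output of FOAM satisfies

$$
\mathbb Ef(\hat W)-f^*\ge c\,(\delta+l^{-1/2})\,\frac{\sigma D}{\sqrt T}.
$$

An optimizer is *entrywise* if the $i$-th entry of each query, and of its output, depends on the gradients only through their $i$-th entries. It may use any amount of memory, shared randomness and the parameters of $\mathcal F$. Momentum SGD, AdaGrad, Adam, signSGD and Lion are entrywise.

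**Theorem 4.5 (Baselines and the optimal rate).** Let Assumptions 4.1–4.3 hold, with Gaussian noise and $l\ge1$.

(a) Every entrywise optimizer has expected error at least $\sigma D/(8\sqrt T)$ on some $f\in\mathcal F$, even if $\delta=0$. Adam with $\epsilon\le s$ attains the rate $1$.

(b) Every algorithm that makes $T$ stochastic gradient queries has expected error at least $\tau\sigma D/(8\sqrt T)$ on some $f\in\mathcal F$, where $\tau=\max\{\delta,2^{-l/2}\}$.

(c) Rescaled FOAM with $\kappa=2^{-l/2}\tau$ and $\epsilon\le2^{-l/2}s$ attains the rate $\tau$.

The number of steps needed for a given error scales as the square of the rate. At $\delta=0$, FOAM therefore gains a factor of order $l$, while the largest possible gain has order $2^l$.

## 5. Extra Investigation: Random-Sign Noise

Random signs are symmetric, bounded and independent, and their first three moments are Gaussian. They have no mass near zero, however, so FOAM's residual step is almost always saturated.

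**Theorem 5.1 (Tight slowdown).** Let Assumptions 4.1–4.3 hold with random-sign noise. Let $l\ge l_0(\beta_1,\beta_2)$ and $0\le\epsilon\le4^{-l}s$.

(a) Adam attains the rate $1$.

(b) There is one $f\in\mathcal F$ on which, for every schedule, every linear output of FOAM has expected error at least $c(2^l\delta+2^{l/2})\sigma D/\sqrt T$.

(c) If $\beta_1>2/3$, FOAM attains the rate $2^l\delta+2^{l/2}$.

**Theorem 5.2 (The threshold).** Let Assumption 4.1 hold with random-sign noise. Let $\beta_1<2/3$, $l\ge l_0(\beta_1,\beta_2)$ and $0\le\epsilon\le4^{-l}s$. There is a linear function $f$ on which FOAM satisfies $\mathbb Ef(W_t)\to+\infty$ for all deterministic $\eta_t\ge0$ with $\sum_t\eta_t=\infty$.

## 6. Conclusion

On the noise-dominated convex problems studied here, the fold level changes the order of FOAM's worst-case rate. The largest worst-case speedup under Gaussian noise is linear in $l$, and one scalar on the residual makes it exponential and optimal. Under random-sign noise, the same fold can cost a factor of order $4^l$.

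The speedups require small $\delta$, and we do not claim that language-model training has this property. Upper bounds for horizons beyond $\rho^{-4}$ remain open.

# Appendix A. Lemmas and Proofs

Dividing $f$ and $\epsilon$ by $s$ leaves the iterates unchanged, so we take $s=1$ and $\sigma=\sqrt d$. The constants $c,C,K$ may change between lines, and $K_0$ is chosen last.

Write $g_t=\nabla f(W_t)$ and $z_t=\sqrt{v_t}$. For a random vector $x\in\mathbb R^d$, put

$$
[\![x]\!]_p=\Big(\frac1d\sum_i\mathbb E|x_i|^p\Big)^{1/p}.
$$

Extend the noise to all $t\in\mathbb Z$, and let $\mathbb E_t$ denote expectation given $(\xi_j)_{j<t}$. A bar marks the stationary version of a quantity, obtained by feeding (1) with $G_t=\xi_t$ for all $t\in\mathbb Z$. By symmetry, $\mathbb E\bar U_t=0$.

## A.1 Additional Lemmas

Let $w=(w_j)_{j\ge0}$ be the unit vector with $w_j^2=(1-\beta_2)\beta_2^j$. Setting $a_j=0$ for $j\le0$, define the sequences

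$$
X_{t,i}=(\kappa r_t,\;w_0a_t,\;w_1a_{t-1},\dots),\qquad q=\Big(1,\;\big((1-\beta_1)\beta_1^j/w_j\big)_{j\ge0}\Big).
$$

Since $\beta_1^2<\beta_2$, we have $\|q\|\le C$, and hence $|m_t|+|a_t|\le Cz_t$. With $N=\|X\|$, the update is

$$
U_{t,i}=\Phi(X_{t,i}),\qquad \Phi(X)=\frac{\langle q,X\rangle}{N+\epsilon}.
$$

**Lemma A.1.** For every $\epsilon\ge0$, we have $|\Phi|\le C$. For nonzero $X,X'$ and all $Y$,

$$
|\Phi(X+Y)-\Phi(X)|\le\frac{C\|Y\|}{\|X\|+\epsilon}, \tag{2}
$$

$$
|\Phi(X+Y)-\Phi(X)-\langle\nabla\Phi(X),Y\rangle|\le\frac{C\|Y\|^2}{\|X\|^2}, \tag{3}
$$

$$
\|\nabla\Phi(X)-\nabla\Phi(X')\|\le\frac{C\|X-X'\|}{\min(\|X\|,\|X'\|)^2}. \tag{4}
$$

Under Gaussian noise, or under sign noise with $\kappa=1$,

$$
\|1/\bar N\|_{L^{16}}\le K,\qquad \|\bar z\|_{L^4}\,\|1/\bar N\|_{L^4}\le C. \tag{5}
$$

*Proof.* Cauchy–Schwarz gives $|\Phi|\le\|q\|$. Inequality (2) follows from the identity

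$$
(\|X\|+\epsilon)\big(\Phi(X+Y)-\Phi(X)\big)=\langle q,Y\rangle+\Phi(X+Y)\big(\|X\|-\|X+Y\|\big).
$$

Differentiation gives $\|\nabla\Phi\|\le C/N$ and $\|\nabla^2\Phi\|\le C/N^2$. The Hessian bound proves (3) and (4) when the displacement is at most half the norm in the denominator. Otherwise they follow from the bounds on $\Phi$ and $\nabla\Phi$.

Under Gaussian noise, $\bar N\ge\bar z=b^{-1/2}Z$, where the law of $Z$ does not depend on $l$. For every $n$, $Z^2$ is at least $w_{n-1}^2$ times a $\chi_n^2$ variable. So $Z$ has all positive and negative moments.

Under sign noise, $\bar z\le1$. Also $\bar r+\bar a=\pm1$ gives $\bar N^2\ge\bar r^2+(1-\beta_2)\bar a^2\ge(1-\beta_2)/2$. Both cases give (5). ∎

Define a random block-diagonal matrix $J_t$ by

$$
(J_tg)_i=\big\langle\nabla\Phi(\bar X_{t,i}),\;\big(\kappa(P^\perp g)_i,\,(Pg)_i\,w\big)\big\rangle .
$$

The law of $\bar X_{t,i}$ does not depend on $i$. Hence $S:=\mathbb EJ_t$ has the form $\lambda_\perp P^\perp+\lambda_\parallel P$. When $l=0$, we set $\lambda_\perp=\lambda_\parallel$.

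**Lemma A.2 (The gains).** With implied constants depending only on $\beta_1,\beta_2$, the following hold.

(i) For Gaussian noise, $l\ge1$, $\kappa=1$ and $\epsilon\le b^{-1/2}$, we have $\lambda_\perp\asymp1$ and $\lambda_\parallel\asymp l$. More precisely,

$$
\lambda_\perp=\sqrt{2/\pi}+O(b^{-1/2}),\qquad \lambda_\parallel=\frac{\ln b}{\sqrt{2\pi}}+O(1).
$$

(ii) For Gaussian noise, $l\ge1$, $\kappa=\tau b^{-1/2}$ with $b^{-1/2}\le\tau\le1$, and $\epsilon\le b^{-1/2}$, we have $\lambda_\perp\asymp\tau$ and $\lambda_\parallel\asymp\sqrt b$.

(iii) For sign noise, $l\ge1$, $\kappa=1$ and $\epsilon\le b^{-2}$,

$$
\lambda_\perp=\frac{3\beta_1-2}{b}+O(b^{-3/2}),\qquad\lambda_\parallel=1+O(b^{-1/2}).
$$

(iv) For either noise, $l=0$ and $\epsilon\le1$, we have $\lambda_\parallel\asymp1$.

*Proof.* We omit the bars.

*Gaussian noise.* The variables $r$ and $(a_j)$ are independent. Their variances are $\varsigma^2=1-1/b$ and $1/b$. Changing the sign of any one of them leaves $N$ unchanged. Gaussian integration by parts therefore gives

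$$
\lambda_\perp=\frac{\kappa}{\varsigma^2}\,\mathbb E\frac{r^2}{N+\epsilon}\quad(l\ge1),\qquad
\lambda_\parallel=b\sum_{j\ge0}\mathbb E[a_{t-j}U_{t,i}]=\mathbb E\frac{\zeta}{N+\epsilon}, \tag{6}
$$

where $\zeta=b(1-\beta_1)\sum_j\beta_1^ja_{t-j}^2$. We have $\mathbb E\zeta=1$, and the law of $(\zeta,Z)$ does not depend on $l$. Both gains are positive and decreasing in $\epsilon$. This proves (iv) for Gaussian noise.

In case (ii), $N=b^{-1/2}\sqrt{Z^2+\tau^2r^2}$, and (6) gives the claim.

In case (i), the bounds $|r|-z-\epsilon\le r^2/(N+\epsilon)\le|r|$ give the expansion of $\lambda_\perp$. Let $p$ be the density of $r$. For every $z>0$ and $\epsilon\ge0$,

$$
\int\frac{p(r)\,dr}{\sqrt{z^2+r^2}+\epsilon}=2p(0)\ln\Big(1+\frac1{z+\epsilon}\Big)+O(1). \tag{7}
$$

Indeed, the range $|r|>1$ contributes at most $1$. On $[-1,1]$, replacing $p(r)$ by $p(0)$ costs $O(1)$. Replacing the denominator by $z+|r|+\epsilon$ changes its reciprocal by at most $z/(z^2+r^2)$, whose integral is at most $\pi$.

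For $\epsilon\le b^{-1/2}$, the logarithm in (7) equals $\frac12\ln b+O(1+|\ln Z|)$. Substituting in (6) proves (i).

*Sign noise.* Here $c\le N\le C$ and $\|z\|_{L^4}\le Cb^{-1/2}$. In case (iii), $\epsilon$ changes $\nabla\Phi$ by $O(b^{-2})$, so we may take $\epsilon=0$. Put $m'=\sum_jw_j^2a_{t-j}$, so that $|m'|\le z$. Differentiation gives

$$
\lambda_\perp=\mathbb E\frac{v-mr}{N^3},\qquad\lambda_\parallel=\mathbb E\Big[\frac1N-\frac{(m+r)m'}{N^3}\Big].
$$

Write $r=\xi-a$ with $\xi=\pm1$. Then $N^2=1-2a\xi+O(v)$, so

$$
N^{-3}=1+3a\xi+O(v),\qquad rN^{-3}=\xi+2a+O(v).
$$

Now $\mathbb Ev=1/b$ and $\mathbb E[m\xi]=\mathbb E[ma]=(1-\beta_1)/b$. Hence

$$
\lambda_\perp=\frac{1-3(1-\beta_1)}b+O(\mathbb Ez^3),\qquad\lambda_\parallel=1+O(\mathbb Ez),
$$

which proves (iii).

In case (iv), $N=1$ and $\lambda_\parallel=(1+\epsilon-\mathbb E[mm'])/(1+\epsilon)^2$. The claim follows because

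$$
0\le\mathbb E[mm']=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\le1-\beta_2.\qquad∎
$$

The next lemma allows the gradients to depend on past noise.

**Lemma A.3 (Linearization).** In any case of Lemma A.2, suppose that $\|g_t\|_\infty\le\rho\le1$ and $\|g_{t+1}-g_t\|\le\theta\sqrt d$ almost surely for all $t$. Then

$$
U_t=\bar U_t+J_tg_t+\mathcal E_t,\qquad[\![\mathcal E_t]\!]_2\le K\big(\rho^2+\sqrt{\rho\theta}+\beta_2^{t/2}\big).
$$

*Proof.* Put $Y=X_{t,i}-\bar X_{t,i}$ and $Y^\circ=(\kappa(P^\perp g_t)_i,(Pg_t)_iw)$. The part of $\bar X_{t,i}$ from times at most $0$ has norm $\beta_2^{t/2}\bar z_0$. Therefore

$$
\|Y\|\le3\rho+\beta_2^{t/2}\bar z_0,\qquad\|Y-Y^\circ\|\le\psi_i+\beta_2^{t/2}(\bar z_0+\rho),
$$

where $\psi_i^2=\sum_{j<t}w_j^2\,(P(g_{t-j}-g_t))_i^2$.

We have $\psi_i\le2\rho$ and $[\![\psi]\!]_2^2\le\sum_jw_j^2j^2\theta^2\le C\theta^2$. Thus $[\![\psi]\!]_4\le C\sqrt{\rho\theta}$. By (3) and the gradient bound,

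$$
|\mathcal E_{t,i}|\le C\|Y\|^2/\bar N^2+C\|Y-Y^\circ\|/\bar N .
$$

Hölder's inequality and (5) finish the proof. ∎

**Lemma A.4 (Rate in terms of the gains).** Let Assumptions 4.1–4.3 hold. Consider any case of Lemma A.2 in which both gains lie in $[1/K,K]$. Put $\nu=\min\{1,\kappa\sqrt b\}$ and

$$
D_S^2=D^2\Big(\frac{\delta^2}{\lambda_\perp}+\frac1{\lambda_\parallel}\Big),\qquad
\sigma_S^2=d\Big(\frac{\nu^2}{\lambda_\perp}+\frac1{\lambda_\parallel}\Big).
$$

With the constant step $\eta=D_S/(\sigma_S\sqrt T)$,

$$
\frac1T\sum_{t\le T}\mathbb Ef(W_t)-f^*\le\frac{CD_S\sigma_S}{\sqrt T}.
$$

*Proof.* We have $\eta\sqrt d\le KD/\sqrt T$ and $|U_{t,i}|\le C$. By smoothness, Lemma A.3 applies with $\theta=K\rho/\sqrt T$. Assumption 4.3 also gives $\rho\le1/K_0$ and $T\ge K_0$.

*Removing the correlations.* Define

$$
h_t=\sum_{j\ge0}\mathbb E_t\bar U_{t+j},\qquad H_t=\sum_{j\ge0}\mathbb E_t(J_{t+j}-S).
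$$

Replace the noise before time $t$ by an independent copy. This preserves the law of $\bar X_{t+j,i}$ and makes it independent of the original past. It moves $\bar X_{t+j,i}$ by at most $\beta_2^{j/2}(\bar z_{t-1}+\bar z'_{t-1})$, where the prime denotes the copy.

By (2), (4) and (5), both series converge geometrically. We obtain $[\![h_t]\!]_2\le C$, and each entry of the block-diagonal matrix $H_t$ has $L^4$ norm at most $K$. Given the noise before time $t$, the entries of $\bar U_{t+j}$ in one block are exchangeable. Hence $P^\perp h_t=0$.

Set

$$
\tilde W_t=W_t-\eta(h_t+H_tg_t),
$$

$$
\chi_t=\bar U_t+h_{t+1}-h_t+(J_t-S+H_{t+1}-H_t)g_t.
$$

Then $\tilde W_t$ depends only on the noise before time $t$, and $\mathbb E_t\chi_t=0$. Moreover,

$$
\tilde W_{t+1}=\tilde W_t-\eta\,(Sg_t+\chi_t+\mathcal E'_t),\qquad\mathcal E'_t=\mathcal E_t+H_{t+1}(g_{t+1}-g_t). \tag{8}
$$

*Sizes of the terms.* Write $\|x\|_*^2=\langle x,S^{-1}x\rangle$.

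We first show $[\![P^\perp\bar U_t]\!]_2\le C\nu$. If $\nu=1$, this follows from $|\Phi|\le C$. In case (ii), deleting the first coordinate of $\bar X_{t,i}$ makes the update constant on blocks. By (2), the deletion changes the update by at most $C\kappa|\bar r|/\bar z$, which has $L^2$ norm at most $C\nu$.

It follows that $[\![\chi_t]\!]_2\le C+K\rho$ and $[\![P^\perp\chi_t]\!]_2\le C\nu+K\rho$. Since $\nu\ge b^{-1/2}$, large $K_0$ gives $\mathbb E\|\chi_t\|_*^2\le C\sigma_S^2$.

Since $[\![g_{t+1}-g_t]\!]_4\le\sqrt{2\rho\theta}$, the bound of Lemma A.3 also holds for $\mathcal E'_t$. With $e_t=\eta(\mathbb E\|\mathcal E'_t\|_*^2)^{1/2}$, Assumption 4.3 yields

$$
\sum_{t\le T}e_t\le KD_S\big(\rho^2T^{1/2}+\rho T^{1/4}+T^{-1/2}\big)\le D_S .
$$

*Descent.* Let $x_t=\mathbb E\|\tilde W_t-W^*\|_*^2$. Then $x_1\le2D_S^2+K\eta^2d\le CD_S^2$. By convexity,

$$
\mathbb E\langle\tilde W_t-W^*,g_t\rangle\ge\mathbb Ef(W_t)-f^*-K\eta d\rho .
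$$

Also $\|Sg_t\|_*^2\le Kd\rho^2$, and $Kd\rho\le\sigma_S^2$ for large $K_0$. Expanding the square in (8) gives

$$
x_{t+1}\le x_t-2\eta\big(\mathbb Ef(W_t)-f^*\big)+C\eta^2\sigma_S^2+2e_t\sqrt{x_t}+3e_t^2 .
$$

Let $x=\max_{t\le T+1}x_t$. Summing up to any $n\le T$, we get

$$
x_{n+1}+2\eta\sum_{t\le n}\big(\mathbb Ef(W_t)-f^*\big)\le CD_S^2+2D_S\sqrt x .
$$

Hence $x\le CD_S^2$. Taking $n=T$ and dividing by $2\eta T$ proves the claim. ∎

The lower bounds must cover arbitrarily large steps, so the next lemma does not require slowly varying gradients. Put

$$
(\mu_\perp,\mu_\parallel)=\begin{cases}(1,\,l)&\text{for Gaussian noise, }l\ge1,\ \epsilon\ge0,\\(1/b,\,1)&\text{for sign noise, }l\ge l_0,\ \epsilon\le b^{-2}.\end{cases}
$$

**Lemma A.5 (Drift and scatter).** Let $\kappa=1$ and $\hat U_t=(1+\epsilon)U_t$. Suppose that each $g_t$ is determined by the noise before time $t$, and that

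$$
\|Pg_t\|_\infty\le\gamma',\qquad\|P^\perp g_t\|_\infty\le2\gamma,\qquad\gamma'\le\gamma\le\frac1{8b}.
$$

Then, for all $t\ge1$ and all $i$:

(a) $[\![\mathbb E_tP^\perp\hat U_t]\!]_2\le C\mu_\perp\gamma$.

(b) $|\mathbb E\hat U_{t,i}|\le C(\mu_\parallel\gamma'+\mu_\perp\gamma)$.

(c) $c\le[\![P^\perp\hat U_t]\!]_2\le[\![P^\perp\hat U_t]\!]_4\le C$.

*Proof.* Since $z_t\le\bar z_t+\gamma'$, we have $\|z_t\|_{L^4}\le Cb^{-1/2}$. The ratio $(1+\epsilon)/(N+\epsilon)$ lies between $1$ and $1/N$. Hence $|\hat U_{t,i}|\le C(1+z_t+|r_t|)$, which gives the upper bound in (c).

For $|x|\le2\gamma$, let $u_i(x)$ be $\hat U_{t,i}$ with $r_t$ replaced by $\bar r_t+x$, keeping $m_t$ and $v_t$ fixed. Thus $\hat U_{t,i}=u_i((P^\perp g_t)_i)$. We claim that

$$
\Big\|\sup_{|x|\le2\gamma}\big|\partial_x\mathbb E_tu_i(x)\big|\Big\|_{L^2}\le C\mu_\perp. \tag{9}
$$

Under Gaussian noise, $\bar r_t$ is independent of $a_t$ and the past. The derivative therefore equals $\varsigma^{-2}\mathbb E_t[\bar r_tu_i(x)]$. Its modulus is at most $C(1+\mathbb E_tz_t)$, which proves (9).

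Under sign noise, write $r=\bar r_t+x$. Then $|r+a_t|\ge1/2$, so $c\le N\le C$. Both $|r-\xi_{t,i}|$ and $|N-1|$ are $O(z_t+1/b)$. Hence

$$
u_i'(x)=\frac{v_t-m_tr}{N^3}+O(\epsilon)=-m_t\xi_{t,i}+O(v_t+b^{-2}).
$$

Now (9) follows from $\mathbb E_t[m_t\xi_{t,i}]=(1-\beta_1)/b$ and $\|v_t\|_{L^2}\le C/b$.

*Part (a).* By exchangeability, $\mathbb E_tu_i(0)$ is constant on each block. So (9) proves the claim.

*Part (b).* Compare $u_i(0)$ with the update $\hat U_{t,i}$ that noise alone would produce from the zero state. That update has mean zero, and the two arguments of $\Phi$ differ by at most $\gamma'$. By (2),

$$
|\mathbb Eu_i(0)|\le C\gamma'\,\mathbb E\Big[1+\big(\bar r_t^2+(1-\beta_2)\bar a_t^2\big)^{-1/2}\Big]\le C\mu_\parallel\gamma'.
$$

The last step uses (7) for Gaussian noise and $\bar r_t+\bar a_t=\pm1$ for signs. Together with (9), this proves (b).

*Lower bound in (c).* Pair up the entries within each block. Then

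$$
\|P^\perp\hat U_t\|^2\ge\frac12\sum_{\{i,i'\}}(\hat U_{t,i}-\hat U_{t,i'})^2 .
$$

It suffices to show that $\hat U_{t,i}\ge c$ and $\hat U_{t,i'}\le-c$ with probability at least $c$.

For Gaussian noise, choose $C_0$ so that $|m_t|+z_t\le C_0$ with probability at least $1/2$. Condition on $a_t$ and the past. With probability at least $c$, the residual at $i$ and minus the residual at $i'$ both lie in $[C_0+1,C_0+2]$. Indeed, these two variables coincide if $b=2$, and their covariance matrix has eigenvalues in $[1/2,1]$ if $b\ge4$.

For sign noise, the event $\xi_{t,i}=1=-\xi_{t,i'}$ has probability $1/4$. For $l\ge l_0$, with probability at least $7/8$, both entries satisfy $|m_t|+|r_t-\xi_t|\le1/2$.

In each case, the stated events give the required bounds on the two updates. ∎

## A.2 Proof of Theorems 4.4 and 5.1

*Upper bounds.* Substitute Lemma A.2 into Lemma A.4, with $\nu=1$.

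- Case (i) gives $D_S\sigma_S\le C(\delta+l^{-1/2})\sigma D$, proving Theorem 4.4(a).
- Case (iv) gives $D_S\sigma_S\le C\sigma D$, proving Theorem 5.1(a).
- In case (iii), $\beta_1>2/3$ and $l\ge l_0$ imply $\lambda_\perp\asymp1/b$ and $\lambda_\parallel\asymp1$. Then $D_S\sigma_S\le C(b\delta+\sqrt b)\sigma D$, proving Theorem 5.1(c).

*Lower bounds.* We build an objective on which any progress along the block means is offset by scatter in the residuals. Let $y=(1,-1,1,-1,\dots)$, so that $Py=0$. For a small constant $c_0$, put

$$
k=\sqrt{\frac{\mu_\perp}{\mu_\parallel}},\qquad\gamma=\frac{c_0}{\mu_\perp\sqrt T},\qquad\Delta=\frac D{2\sqrt d},\qquad\omega=\frac{k\Delta}3 .
$$

Let $\phi_\omega(x)=\sqrt{x^2+\omega^2}-\omega$ and $W^*=W_1-\Delta(\mathbf 1+\delta y)$. Define

$$
f(W)=\gamma\sum_i\Big[k\,\phi_\omega\big((P(W-W^*))_i\big)+\phi_\omega\big((P^\perp(W-W^*))_i\big)\Big].
$$

This function is convex, has minimum $0$, and has a $(\gamma/\omega)$-Lipschitz gradient. Everywhere, $\|P\nabla f\|_\infty\le k\gamma$ and $\|P^\perp\nabla f\|_\infty\le2\gamma$.

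Since $T\ge K_0\rho^{-2}$, we have $6\gamma/k\le\rho$ and $\gamma\le1/(8b)$. Thus $f\in\mathcal F$, and Lemma A.5 applies with $\gamma'=k\gamma$ under every schedule.

After rescaling the coefficients, a linear output has the form $\hat W=W_1-\sum_t\alpha_t\hat U_t$. Put

$$
e=\hat W-W^*,\qquad A=\frac{\|\alpha\|_1}{\sqrt T},\qquad\mathcal M=\sum_t\alpha_tP^\perp(\hat U_t-\mathbb E_t\hat U_t).
$$

For small $c_0$, Lemma A.5(a,c) and the orthogonality of martingale increments give $[\![\mathcal M]\!]_2\ge c\|\alpha\|_2$.

Burkholder's inequality states that $\|\sum_tY_t\|_{L^4}\le C\|(\sum_tY_t^2)^{1/2}\|_{L^4}$ for martingale differences $Y_t$. With Minkowski's inequality, it gives $[\![\mathcal M]\!]_4\le C\|\alpha\|_2$. By Hölder's inequality,

$$
[\![\mathcal M]\!]_1\ge\frac{[\![\mathcal M]\!]_2^3}{[\![\mathcal M]\!]_4^2}\ge c\|\alpha\|_2\ge cA .
$$

The quantity $[\![\delta\Delta y-\mathcal M]\!]_1$ is at least $\delta\Delta$ by Jensen's inequality. It is at least $cA-\delta\Delta$ by the triangle inequality. Hence it is at least $(\delta\Delta+cA)/3$. Accounting for the drift with Lemma A.5(a), we obtain

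$$
[\![P^\perp e]\!]_1\ge\frac{\delta\Delta+cA}3-Cc_0A .
$$

For the block means, Jensen's inequality and Lemma A.5(b) give

$$
k[\![Pe]\!]_1\ge k\Delta-Ck(\mu_\parallel k+\mu_\perp)\gamma\|\alpha\|_1\ge k\Delta-Cc_0A .
$$

Add these two bounds, and choose $c_0$ so that the total coefficient of $A$ is nonnegative. Since $\phi_\omega(x)\ge|x|-\omega$ and $k\le1$,

$$
\mathbb Ef(\hat W)\ge\gamma d\Big(k\Delta+\frac{\delta\Delta}3-2\omega\Big)=\frac{c_0(k+\delta)}{6\mu_\perp}\cdot\frac{\sigma D}{\sqrt T}.
$$

Substituting the two values of $(\mu_\perp,\mu_\parallel)$ proves Theorems 4.4(b) and 5.1(b). ∎

## A.3 Proof of Theorem 4.5

*Upper bounds.* The bound for Adam follows from Lemmas A.2(iv) and A.4. For rescaled FOAM, we have $\nu=\tau$. Lemma A.2(ii) gives $D_S^2\le C\tau D^2$ and $\sigma_S^2\le C\tau d$, so Lemma A.4 proves (c).

*Lower bounds.* For a sign vector $y$, consider

$$
f_y(W)=\gamma\sum_i\phi_{\Delta/4}(W_i-W_{1,i}-\Delta y_i).
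$$

Take two instances with opposite values of $y_i$. Suppose that the data determining $\hat W_i$ have relative entropy at most $1/2$ between them. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $|x-\Delta|+|x+\Delta|\ge2\Delta$, the expected absolute error of $\hat W_i$, averaged over the two instances, is at least $\Delta/2$. If a family of instances can be paired in this way for each $i$, its average expected optimality gap is at least $\gamma d\Delta/4$.

Reversing $y_i$ changes the $i$-th gradient entry by at most $2\gamma$ at every query. By the chain rule, each observed entry whose sign is reversed contributes at most $2\gamma^2T$ to the relative entropy. We use three families.

1. For an entrywise optimizer, take $y=\pm\mathbf 1$, $\Delta=D/\sqrt d$ and $\gamma=1/(2\sqrt T)$. The objective is separable, so the history of entry $i$ evolves on its own given the random seed. Only that entry contributes. This proves (a).
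2. For a general algorithm, let $y$ range over the sign vectors that are constant on blocks. Take $\Delta=D/\sqrt d$ and $\gamma=1/(2\sqrt{bT})$. Pair instances by reversing one block. This gives $\sigma D/(8\sqrt{bT})$.
3. If $\delta\ge b^{-1/2}$, let $y$ range over all sign vectors. Take $\Delta=\delta D/\sqrt d$ and $\gamma=1/(2\sqrt T)$. Pair instances by reversing one entry. This gives $\delta\sigma D/(8\sqrt T)$.

Each gradient is $(4\gamma/\Delta)$-Lipschitz, with entries bounded by $\gamma$. All three families therefore lie in $\mathcal F$ once $T\ge4b\rho^{-2}$. The last two prove (b). ∎

## A.4 Proof of Theorem 5.2

By Lemma A.2(iii), $\lambda_\perp\le-c/b$ for $l\ge l_0$. Let $f(W)=\langle g,W\rangle$ with $g=\rho\,(1,-1,1,-1,\dots)$, so that $Pg=0$. Lemma A.3 applies with $\theta=0$ under every schedule, and gives

$$
\mathbb E\langle g,U_t\rangle\le\lambda_\perp\rho^2d+K\rho d\big(\rho^2+\beta_2^{t/2}\big).
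$$

Fix $\rho>0$ small enough that the right side is below a negative constant for all large $t$. Then

$$
\mathbb Ef(W_{T+1})=f(W_1)-\sum_{t\le T}\eta_t\,\mathbb E\langle g,U_t\rangle\longrightarrow+\infty.\qquad∎
$$
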